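# Near-Optimal Exact Recovery of $(\beta,\gamma)$-Convex Clusters

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how many same-cluster queries are needed to recover a $(\beta,\gamma)$-convex clustering of $n$ points, given one point from each of the $k$ clusters. In a metric space of density dimension $D$, the best known upper bound is $O(k^2\log n+k^2(6/\beta\gamma)^D)$ and the known lower bound is $\Omega(2^D)$, both due to Bressan, Cesa-Bianchi, Lattanzi and Paudice. We improve the upper bound to $O(k^2\log n+k(2/\beta\gamma)^D+k^2(2/\gamma)^D)$ with the same running time. We then show that the optimal number of queries is

$$k^2\log n+k\,(\beta\gamma)^{-D}+k\,\gamma^{-D}\min\{k,\gamma^{-D/2}\},$$

up to a constant factor in the first term and a factor $2^{O(D)}(\beta\gamma)^{-O(1)}$ in the other two. The algorithm attaining this bound is deterministic and does not know $\gamma$, while the lower bound holds for randomized algorithms that know all parameters. Finally, we show that such bounds require the triangle inequality, although the earlier one was stated for semimetrics.

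## 1 Introduction

We consider exact cluster recovery in the model of Ashtiani et al. (2016). An algorithm receives $n$ points of a metric space and must find a hidden partition into $k$ clusters, by asking an oracle whether pairs of points share a cluster. Most algorithms that make $O(\log n)$ queries need the gaps between clusters to be comparable to the cluster diameters.

Bressan et al. (2021a) avoided this requirement by introducing $(\beta,\gamma)$-convexity. Points within distance $\varepsilon$ are joined by an edge, each cluster must be geodesically convex with margin $\gamma$ in the resulting graph, and different clusters must be more than $\beta\varepsilon$ apart. Their main theorem recovers such a clustering, from one *seed* point per cluster, with

$$O\big(k^2\log n+k^2(6/\beta\gamma)^D\big) \tag{1}$$

queries, where $D$ is the density dimension. They also prove a lower bound of $\Omega(2^D)$, which leaves open the dependence on $k$, $\beta$ and $\gamma$.

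The second term of (1) is the cost of searching a ball of radius about $\varepsilon/\gamma$, at resolution $\beta\varepsilon$, for each pair of clusters. Our starting point is that these searches cannot all be hard. The margin $\gamma$ also applies to long paths from the seed, so a short detour out of a cluster and back can only occur near the seed. Farther away, the boundary of the cluster must be sparse.

### Our contributions

Our first result (Theorem 1) is a deterministic algorithm that makes

$$O\big(k^2\log n+k(2/\beta\gamma)^D+k^2(2/\gamma)^D\big)$$

queries, with the same input and running time as that of Bressan et al. For all values of the parameters, this reduces the second term of (1) by a factor $\Omega(3^D\min\{k,\beta^{-D}\})$.

Next, we determine the dependence on all the parameters. For $t\ge0$ let

$$\Phi_t=k\,(\beta\gamma)^{-t}+k\,\gamma^{-t}\min\{k,\gamma^{-t/2}\}.$$

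Theorems 2 and 3 place the worst-case query complexity between

$$\Omega\big(k^2\log n+64^{-D}\,\Phi_{D-16}\big)\qquad\text{and}\qquad O(k^2\log n)+2^{O(D)}\,\Phi_D\log(2/\gamma).$$

The dimension-dependent terms differ by a factor of at most $2^{O(D)}(\beta\gamma)^{-25}$, which involves neither $k$ nor $n$. We do not determine this remaining factor. In particular, for large $k$ the dimension-dependent cost is linear in $k$, and not quadratic as in (1). The algorithm of Theorem 2 does not need to know $\gamma$. Previously, an unknown $\gamma$ was handled only with a stronger oracle.

Our upper bounds are for metric spaces, whereas (1) was stated for all semimetrics. This restriction is necessary: Theorem 4 gives semimetrics on which (1) is $O(\log^3 n)$ but $\Omega(n)$ queries are needed.

## 2 Related work

Without structural assumptions, learning a partition takes $\Theta(nk)$ same-cluster queries; see Liu and Mukherjee (2022) for exact bounds. Logarithmic bounds are known for spherical clusters (Ashtiani et al., 2016), ellipsoidal clusters (Bressan et al., 2020), and under convex-hull or one-versus-all margins (Bressan et al., 2021b). These margins scale with the extent of a cluster, and $(\beta,\gamma)$-convexity does not imply them.

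The closest work is Bressan et al. (2021a), and we know of no later improvement of (1). We use two of their tools: binary search along shortest paths, and the separation of two clusters by a cut edge (our Lemma 2). Their lower bounds use cliques and a randomly hidden point, and both appear in our constructions.

Recovering a labeling by repeatedly searching for cut edges goes back to Afshani et al. (2007) and Dasarathy et al. (2015). The latter also exploit the fact that nearby cut edges are cheaper to find. Their bounds grow with the size of the cut boundary, which can be $\Omega(n)$ here. Our second algorithm is of this kind, and the new ingredient is a bound on the number of well-separated cut edges.

Thiessen and Gärtner (2021) actively learn two geodesically convex classes without a margin, with bounds that depend on the treewidth and the hull number. Bressan et al. (2025) treat monophonic convexity, and Sokolov et al. (2025) give self-directed mistake bounds in terms of the Hadwiger number. These results are not comparable with ours.

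## 3 Preliminaries and notation

Let $(X,d)$ be a metric space on $n\ge2$ points, and let $B(x,r)$ denote a closed ball. A set is *$\delta$-separated* if all distances between its distinct points exceed $\delta$. Let $\mu(X)$ be the largest size of an $r/2$-separated subset of $B(x,r)$, over all $x$ and $r$. The *density dimension* is $D=\log_2\mu(X)$ (Gottlieb and Krauthgamer, 2013).

We use the standard packing bound (see Bressan et al., 2021a, Section 3). For $0<\delta\le r$,

$$\text{a $\delta$-separated subset of $B(x,r)$ has at most $(2r/\delta)^D$ points.} \tag{2}$$

By taking a maximal such subset, $B(x,r)$ is covered by at most $(2r/\delta)^D$ balls of radius $\delta$.

The graph $G_X(\varepsilon)$ joins distinct points at distance at most $\varepsilon$. We write $d_G$ for the hop distance in a graph $G$.

**Definition 1** (Bressan et al., 2021a). Let $\beta,\gamma\in(0,1]$ and $G=G_X(\varepsilon)$. A partition $(C_1,\dots,C_k)$ of $X$ is *$(\beta,\gamma)$-convex* at radius $\varepsilon$ if, for every $i$:

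- **(P1)** $G[C_i]$ is connected;
- **(P2)** $d(x,y)>\beta\varepsilon$ whenever $x\in C_i$ and $y\notin C_i$;
- **(P3)** every simple path of $G$ that joins $x,y\in C_i$ and leaves $C_i$ is longer than $(1+\gamma)\,d_G(x,y)$.

The query $\mathrm{SCQ}(x,y)$ returns 1 if $x$ and $y$ share a cluster, and 0 otherwise. As in the earlier work, the algorithm knows $\varepsilon$, $\beta$ and a seed $s_i\in C_i$ for each $i$. We rescale so that $\varepsilon=1$, write $G=G_X(1)$, and let $m$ be its number of edges. By the triangle inequality $d\le d_G$, which we use without further mention.

For $x\in C_i$ let $\operatorname{depth}(x)=d_G(s_i,x)$. A *cut edge of type $(i,j)$*, where $i\ne j$, is an ordered pair $(u,v)$ of adjacent nodes with *tail* $u\in C_i$ and *head* $v\in C_j$.

**Paper organization.** Sections 4 and 5 present the two algorithms, and Section 6 bounds their running time. Section 7 states the lower bounds. The longer proofs are in the appendices.

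## 4 Exact recovery with fewer queries

In this section $\gamma$ is known. We prove the following, leaving the running time to Section 6.

**Theorem 1.** *A $(\beta,\gamma)$-convex clustering can be recovered deterministically in time $O(k^2(n+m))$ with*

$$O\big(k^2\log n+k(2/\beta\gamma)^D+k^2(2/\gamma)^D\big)$$

*queries. If $\gamma=1$, then $O(k^2\log n)$ queries suffice.*

### 4.1 Shrinking all candidate sets together

We keep a set $R_i\supseteq C_i$ for every cluster. If two of these sets share a point, one query identifies a set to which the point should not belong. This replaces the search for new seeds in the earlier algorithm. We then find a cut edge $(u,v)$ with $u\in C_i$ and apply a *pruning rule*, which must return a set $U$ with $v\in U$ and $U\cap C_i=\emptyset$.

**Algorithm 1.**

1. For each $i$, let $R_i$ be the component of $s_i$ in $G$, and let $M_i=\{s_i\}$.
2. While some $x$ lies in $R_i\cap R_j$ with $i\ne j$:
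   - If $\mathrm{SCQ}(x,s_i)=1$, replace $i$ by $j$.
   - Let $\pi$ be a shortest path from $s_i$ to $x$ in $G[R_i]$.
   - Starting at the last node of $\pi$ in $M_i$, find by doubling search the edge $(u,v)$ at which $\pi$ leaves $C_i$. Add $u$ to $M_i$.
   - Obtain $U$ from the pruning rule, and replace $R_i$ by the component of $s_i$ in $G[R_i\setminus U]$.
3. Return $(R_1,\dots,R_k)$.

Doubling search (Bentley and Yao, 1976) compares $s_i$ with the nodes $1,2,4,\dots$ steps ahead, never going past $x$. Once it finds a node outside $C_i$, it bisects.

**Lemma 1.** *With any pruning rule, Algorithm 1 returns the clustering. Apart from the queries made by the rule, a round with tail $u$ makes $O(\log(2+\operatorname{depth}(u)))$ queries, and only $O(1)$ if $u$ was the tail in an earlier round.*

*Proof.* Since $C_i$ is connected and disjoint from $U$, we always have $C_i\subseteq R_i$. After the first query of a round, $x\in R_i\setminus C_i$.

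Let $y\in C_i$ lie on $\pi$. By (P3), all shortest paths of $G$ from $s_i$ to $y$ lie in $C_i\subseteq R_i$. So the part of $\pi$ up to $y$ is a shortest path of $G$, and it lies in $C_i$. Thus $\pi\cap C_i$ is a prefix of $\pi$ of length $\operatorname{depth}(u)$, which gives the first bound. If $u$ is already in $M_i$, the search starts at $u$ and ends after one query.

Each round removes $v$ from $R_i$, so the algorithm stops. The sets $R_i\supseteq C_i$ are then disjoint. As the clusters cover $X$, this forces $R_i=C_i$. ∎

### 4.2 Blocks

The next lemma is a form of the separation lemma of Bressan et al. (2021a, Section 4.2).

**Lemma 2.** *Let $(u,v)$ be a cut edge, and let $u,y\in C_i$. Then $d_G(y,u)\le d_G(y,v)$, and equality implies $d_G(y,u)<1/\gamma$.*

*Proof.* Suppose $d_G(y,v)\le d_G(y,u)$. A shortest path from $y$ to $v$ then avoids $u$, so appending $u$ gives a simple path that leaves $C_i$. By (P3), $d_G(y,v)+1>(1+\gamma)d_G(y,u)$. Hence the two distances are equal, and $\gamma\, d_G(y,u)<1$. ∎

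We apply this with $y=s_i$. Call two nodes $x,x'$ in the component of $s_i$ *$i$-linked* if $d(x,x')\le\beta$, or if they are adjacent and $d_G(s_i,x)=d_G(s_i,x')\ge1/\gamma$. The *$i$-blocks* are the connected components of this relation. An $i$-block is *inner* if it contains a node $x$ with $d_G(s_i,x)<1/\gamma$, and *outer* otherwise. Blocks can be computed without queries.

**Lemma 3.** *Every $i$-block is contained in $C_i$ or disjoint from it. There are at most $(2/\beta\gamma)^D$ inner $i$-blocks. A ball of radius $1/\gamma$ meets at most $2(2/\gamma)^D$ outer $i$-blocks.*

*Proof.* By (P2) and Lemma 2, no node of $C_i$ is $i$-linked to a node outside $C_i$.

Each inner block has a representative in $B(s_i,1/\gamma)$. Representatives of different blocks are $\beta$-separated, so (2) gives the second claim.

For the last claim, choose a representative in the ball from each outer block that meets it. Split the representatives by the parity of $d_G(s_i,\cdot)$. Two adjacent representatives of equal parity would be equally far from $s_i$, and hence $i$-linked. So each of the two classes is $1$-separated, and (2) applies again. ∎

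### 4.3 The eager rule

Given the cut edge $(u,v)$, let

$$Z=\{y\in R_i: d_G(y,u)=d_G(y,v)<1/\gamma\}.$$

The *eager rule* learns $Z\cap C_i$ by comparing $s_i$ with one node of each $i$-block that meets $Z$. It stores the answers, so that no $i$-block is tested twice. It returns

$$U=\{y\in R_i:d_G(y,v)\le d_G(y,u)\}\setminus(Z\cap C_i).$$

*Proof of Theorem 1.* Let $(u,v)$ have type $(i,j)$. Lemma 2 gives $U\cap C_i=\emptyset$. Applied to $(v,u)$, it gives $R_i\cap C_j\subseteq U$. So the rule is valid and removes all of $C_j$ from $R_i$. Hence there are at most $k-1$ rounds for each $i$.

Fix $i$. By Lemma 1, each of its rounds spends $O(\log n)$ queries outside the rule. Since $Z\subseteq B(u,1/\gamma)$, Lemma 3 bounds the queries on outer blocks by $2(2/\gamma)^D$ per round, and those on inner blocks by $(2/\beta\gamma)^D$ in total. Summing over $i$ gives the bound. If $\gamma=1$, then $Z$ is always empty. ∎

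**Clusters with different radii.** Bressan et al. (2021a, Section 5) also allow each cluster its own known radius. They use an extra query $\mathrm{SEED}(S,j)$, which returns a point of $S\cap C_j$ if there is one. With $O(k^2)$ such queries, they reduce the problem to $k$ tasks, each asking for one cluster $C_i$ of a $(\beta,\gamma)$-convex clustering of a subset of $X$.

We can solve such a task by running only the rounds for $i$, obtaining $x$ from $\mathrm{SEED}(R_i,j)$ for each $j\neq i$ in turn. At most $k-1$ of these queries return a point, and at most $k-1$ return nothing. The density dimension does not increase on subsets. So the SCQ bound of Theorem 1 holds in that setting too, still with $O(k^2)$ SEED queries.

## 5 Near-optimal recovery without knowing $\gamma$

We now run Algorithm 1 with the *lazy rule* $U=B(v,\beta)$. This rule is valid by (P2), makes no queries, and does not involve $\gamma$.

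**Theorem 2.** *With the lazy rule, Algorithm 1 recovers a $(\beta,\gamma)$-convex clustering in polynomial time using $O(k^2\log n)+2^{O(D)}\Phi_D\log(2/\gamma)$ queries.*

### 5.1 Short detours occur near the seed

An *ear* of a set $C$ is a simple path of length at least 2 whose two distinct ends are in $C$ and whose other nodes are not.

**Lemma 4.** *Both ends of an ear of $C_i$ of length $\ell$ have depth less than $\ell/\gamma$.*

*Proof.* Let the ends be $x,y$, with $\operatorname{depth}(x)\le\operatorname{depth}(y)$. A shortest path from $s_i$ to $x$ lies in $C_i$ and avoids $y$. Followed by the ear, it gives a simple path from $s_i$ to $y$ that leaves $C_i$. By (P3), $\operatorname{depth}(y)+\ell>(1+\gamma)\operatorname{depth}(y)$. ∎

**Lemma 5.** *Let $(u,v)$ and $(u',v')$ be cut edges of the same type. Then $d_G(v,v')<2/\gamma$. If $u\ne u'$, then $\operatorname{depth}(u)<4/\gamma^2$.*

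*Proof.* Let $a=d_G(u,u')$ and $a'=d_G(v,v')$. If $u\ne u'$, the two cut edges and a shortest path from $v$ to $v'$ form an ear of length $a'+2$. So if $a\ge a'$ and $a>0$, then $a+2>(1+\gamma)a$. By symmetry, $\max\{a,a'\}<2/\gamma$ in all cases. The ear is therefore shorter than $4/\gamma$, and Lemma 4 gives the second claim. ∎

### 5.2 Counting cut edges

Call a set of cut edges *sparse* if any two of them with tails in the same cluster have heads more than $\beta$ apart. The following is our main structural result.

**Lemma 6.** *Every sparse set of cut edges has size at most $k^2+2^{O(D)}\Phi_D$.*

The proof is in Appendix A. To see where $\gamma^{-D/2}$ comes from, ignore factors $2^{O(D)}$. If two clusters share several disjoint cut edges, then by Lemma 5 these edges lie in one ball of radius about $1/\gamma$, within about $1/\gamma^2$ of both seeds. A region of radius $1/\gamma^2$ with $k'$ seeds nearby has at most $k'^2$ such balls, and it has room for only $\gamma^{-D}$ disjoint ones. The smaller of these two numbers is at most their geometric mean, $k'\gamma^{-D/2}$.

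*Proof of Theorem 2.* Each round removes $B(v,\beta)$ from $R_i$. So the cut edges found are distinct and form a sparse set, and Lemma 6 bounds the number of rounds.

By Lemma 5, a tail of depth at least $4/\gamma^2$ is shared by all cut edges of the same type. Hence at most $k(k-1)$ rounds have a new tail of such depth, and each of these costs $O(\log n)$ queries. By Lemma 1, every other round costs $O(\min\{\log n,\log(2/\gamma)\})$ queries. Summing gives the bound. ∎

## 6 Running time

Suppose $G$ is given by adjacency lists with edge lengths. For every node we count the sets $R_i$ that contain it, so an overlap can be found in time $O(n)$. The $i$-blocks take one breadth-first search and one computation of components, for a total of $O(k(n+m))$ over all $i$.

Under either rule, a round consists of a constant number of graph searches and takes time $O(n+m)$. The eager rule needs at most $k(k-1)$ rounds. The lazy rule needs at most $kn$, since every round shrinks some $R_i$. This proves the time bounds of Theorems 1 and 2.

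## 7 Lower bounds

The results below bound the worst-case number of queries of any randomized algorithm that succeeds with probability at least $2/3$. The algorithm may know the seeds and all parameters. The proofs are in Appendix B.

**Theorem 3** (Dependence on all parameters). *There is an absolute constant $c$ with the following property. Let $k\ge2$, $\beta,\gamma\in(0,1)$, $D\ge16$ and $n\ge c\,k^3(\beta\gamma)^{-D}$. Recovering $(\beta,\gamma)$-convex $k$-clusterings of metric spaces with at most $n$ points and density dimension at most $D$ requires*

$$\Omega\big(k^2\log n+64^{-D}\,\Phi_{D-16}\big)$$

*queries, where the hidden constant is absolute.*

**Theorem 4** (Necessity of the triangle inequality). *For infinitely many $n$, there is an $n$-point semimetric space of density dimension less than 3 on which recovering a $(1/2,\gamma)$-convex $2$-clustering, with $\gamma=\Theta(1/\log n)$, requires $\Omega(n)$ queries.*

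Theorem 4 shows that (1) fails for general semimetrics. The proof of (1) places the nodes within $1/\gamma$ hops of a point inside a ball of radius $\varepsilon/\gamma$, and that step needs the triangle inequality. The metric case is not affected.

## Appendix A. Proofs for Section 5

Call a node *deep* if its depth is at least $3/\gamma$. By Lemma 4, a deep node is not an end of any ear of its cluster of length at most 3. Let $\kappa=144^D$.

**Lemma 7.** *A ball of radius 2 contains deep nodes of at most $\kappa$ clusters.*

*Proof.* Let $x_1,\dots,x_N\in B(z,2)$ be deep nodes of different clusters. Choose a neighbor $y_a$ of each $x_a$ in its own cluster. Cover $B(z,3)$ by at most $12^D$ balls of radius $1/2$, each of which is a clique of $G$. If $N>\kappa$, there are $a\neq a'$ such that $x_a,x_{a'}$ share a ball and $y_a,y_{a'}$ share a ball. Then $(x_a,x_{a'},y_{a'},y_a)$ is an ear of length 3 with a deep end, a contradiction. ∎

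*Proof of Lemma 6.* We split the sparse set into three classes.

**The tail is not deep.** For tails in $C_i$, the heads are $\beta$-separated and lie in $B(s_i,4/\gamma)$. So this class has at most $k(8/\beta\gamma)^D$ edges.

**The tail is deep and the head is not.** The heads lie in the balls $B(s_j,3/\gamma)$. These are covered by at most $k(12/\beta\gamma)^D$ balls of radius $\beta/2$. By sparsity, edges whose heads share one of the small balls have tails in different clusters. By Lemma 7, there are at most $\kappa$ such edges per ball. So this class has at most $\kappa k(12/\beta\gamma)^D$ edges.

**Both ends are deep.** Let $(u,v)\ne(u',v')$ be edges of this class with the same type. If $u=u'$, then $(v,u,v')$ is an ear with deep ends, so $u\ne u'$. If $d(v,v')\le1$, then $u$ and $u'$ are the ends of an ear of length at most 3, so $d(v,v')>1$. Hence a ball of radius $1/2$ contains the head of at most one edge of each type. By Lemma 7,

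$$\text{at most $\kappa^2$ edges of this class have their head in a given ball of radius $1/2$.} \tag{3}$$

At most $k^2$ edges are alone in their type within this class, and we set them aside. Each remaining edge is disjoint from another edge of its type. By Lemma 5, applied in both directions, both of its ends have depth less than $4/\gamma^2$. So if its type is $(i,j)$, its head is within distance $L=5/\gamma^2$ of both $s_i$ and $s_j$.

Let $A$ be a maximal $2/\gamma$-separated set of heads of the remaining edges. Give each point of $A$ the type of one remaining edge of which it is the head. By Lemma 5 these types are distinct, so $|A|\le k^2$.

Now let $Y$ be a maximal $L$-separated subset of $A$. For $y\in Y$, let $A_y=A\cap B(y,L)$, and let $k_y$ be the number of seeds in $B(y,2L)$. The type of a point of $A_y$ involves two of these seeds, so $|A_y|\le k_y^2$. By (2), we also have $|A_y|\le(5/\gamma)^D$. Therefore $|A_y|\le k_y(5/\gamma)^{D/2}$.

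By the definition of $D$, each seed is within $2L$ of at most $2^D$ points of $Y$. Thus $\sum_yk_y\le2^Dk$. The sets $A_y$ cover $A$, so

$$|A|\le k\min\{k,\;2^D(5/\gamma)^{D/2}\}.$$

The remaining heads are covered by $|A|$ balls of radius $2/\gamma$, and hence by $|A|(8/\gamma)^D$ balls of radius $1/2$. By (3), this class has at most $k^2+\kappa^2(8/\gamma)^D|A|$ edges. Adding the three classes proves the lemma. ∎

## Appendix B. Proofs for Section 7

We verify (P3) as follows. For a connected set $C$, write $d_C$ for the distance in $G[C]$. The *excess* of a path with ends $x,y\in C$ is its length minus $d_C(x,y)$. Since $d_G\le d_C$, it suffices to show that every such simple path that leaves $C$ has excess greater than $\gamma\,d_C(x,y)$.

If a path is cut at nodes of $C$, its excess is at least the sum of the excesses of the pieces. A simple path with ends in $C$ can be cut into ears and edges of $G[C]$. So if all ears have positive excess, the excess of a simple path is at least that of any of its subpaths with ends in $C$.

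### B.1 A gadget that hides one point

Let $S$ be a rooted tree whose leaves are all at distance $\Delta\ge1$ from the root. Let $S'$ be a copy of $S$ in which any two siblings are also joined by an edge. For each leaf $p$ of $S$, with copy $p'$, add a nonempty clique $Q_p$ and join all its nodes to $p$ and $p'$. We call the result a *gadget*. The set $\{p,p'\}\cup Q_p$ is the *port* of $p$, and the nodes of the cliques are the *candidates*.

Choose one *hidden* candidate $z$. The *left part* of the gadget is $S\cup\{z\}$, and the *right part* is everything else. Each part is connected, and within it every node is at most $\Delta+1$ steps from its root.

**Lemma 8.** *In a gadget, every ear of either part has excess at least 1. If all cliques $Q_p$ are singletons, the ends of an ear lie in the ports of two distinct leaves $p_1,p_2$, and its length is at least $d_S(p_1,p_2)+2$.*

*Proof.* Every edge between the parts lies inside a port. If both ends of the ear are in one port, they are adjacent, because the only nonadjacent pair $p,p'$ is split between the parts. The excess is then at least 1. With singleton cliques this case cannot occur, since each port contains only one edge between the parts.

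Now let the ends lie in the ports of $p_1\ne p_2$, and let $\delta=d_S(p_1,p_2)$. A path in $S'$ from $p_1'$ to $p_2'$ must visit the two children of their lowest common ancestor that lead to them. These children are adjacent, so $d_{S'}(p_1',p_2')=\delta-1$. In either part, the ends are therefore at distance at most $\delta+1$.

An ear of the right part has $p_1$ and $p_2$ in its interior, so its length is at least $\delta+2$. An ear of the left part has $p_1'$ and $p_2'$ in its interior. At least one of its ends is a leaf of $S$, which is two steps from its copy. So its length is at least $(\delta-1)+3=\delta+2$. ∎

Consequently, if $\gamma(2\Delta+2)<1$, the two parts of a gadget satisfy (P1) and (P3), whichever candidate is hidden.

**Lemma 9.** *Fix a space, seeds, and $\nu$ disjoint sets of $N\ge2$ candidates. Suppose that the clustering is obtained from a fixed partition by moving one hidden candidate of each set to a prescribed other cluster. Then recovery requires at least $\nu N/36$ queries.*

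*Proof.* Choose the hidden candidates independently and uniformly. A query can be answered with at most two *probes*, each asking whether a given candidate is hidden. Fix one set, and let $P$ be the number of probes made in it. Let $a=\lfloor N/2\rfloor$.

Condition on the random bits and on the other hidden candidates. Consider the run in which all probes in this set are answered negatively. If the algorithm is correct and $P<a$, the hidden candidate is either among the first $a-1$ probed in that run, or is the one which that run outputs. This has probability at most $a/N\le1/2$. Hence $\Pr[P\ge a]\ge2/3-1/2$, and $\mathbb E P\ge a/6\ge N/18$. Summing over the sets proves the claim. ∎

### B.2 Proof of Theorem 4

Take the gadget of a complete binary tree of height $\Delta$, with singleton cliques. It has $n<5\cdot2^\Delta$ nodes, $2^\Delta$ candidates, and maximum degree at most 4. Number its nodes $1,\dots,n$. For $x\ne y$, let $d(x,y)=1$ if they are adjacent, and $d(x,y)=4^{\max\{x,y\}}$ otherwise.

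Then $G_X(1)$ is the gadget. For every hidden candidate, the two parts form a $(1/2,\gamma)$-convex clustering with $\gamma=1/(2\Delta+3)$. With the roots as seeds, Lemma 9 gives the bound $\Omega(n)$.

Apart from $x$ and its neighbors, $B(x,r)$ contains only points $y$ with $4^y\le r$. All of these except the largest are within $r/4$ of each other. So $\mu(X)\le5+2<8$. ∎

### B.3 Realizing a graph in low dimension

Fix integers $b\ge2$ and $g\ge0$. Start from a complete $b$-ary tree, whose nodes we call *junctions* and whose leaves have height 0. Replace the edge above each junction of height $h$ by a path of length $2^{h+2}$, called a *branch*. Let $T$ be the resulting tree.

**Lemma 10.** *Let the nodes of a graph $G$ be partitioned into groups, each a single node or a set of $b^{2g}$ nodes with the same closed neighborhood. Let $\phi:V(G)\to T\times T\times\mathbb Z$ be constant on groups and take each value on at most three groups. Suppose the images of adjacent nodes are equal or adjacent in each coordinate. Then $X=V(G)$ has a metric with $G_X(1)=G$, minimum distance at least $2^{-g}$, and $\mu(X)\le2^{14}b^2$.*

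*Proof.* For $x,y\in T$, let $\tau(x,y)$ be the largest number of edges that the path from $x$ to $y$ uses in a single branch. This is a maximum of pseudometrics, and hence a metric.

We first split a $\tau$-ball of radius $r$ into at most $18b$ sets of diameter at most $r/2$. Call a branch *long* if its length exceeds $r$. The junctions and the other branches form a forest, whose components are single junctions or full subtrees. A path from the center to a point of the ball cannot traverse a whole long branch. So the ball meets at most two components and at most $2(b+1)\le3b$ long branches.

The intersection of the ball with a long branch splits into four sets of diameter at most $r/2$. A component that is a full subtree has $b$ top branches of length at most $r$, each of which splits into two such sets. Below them are $b$ subtrees of $\tau$-diameter at most $r/2$. The total is at most $12b+2\cdot3b=18b$. Moreover, if $r<4$, all branches are long and the ball has at most $7\cdot3b=21b$ points.

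Label the nodes of each group of size $b^{2g}$ by the words in $[b^2]^g$. Let $d_0(x,y)=2^{-j}$ if $x,y$ are in the same group and their words first differ in position $j$. For nodes of different groups, let $d_0$ be 1 if they are adjacent and 2 otherwise. This is a metric, because it is an ultrametric on each group and the nodes of a group have the same neighbors outside it. Define

$$d(x,y)=\max\big\{d_0(x,y),\ \tau(\phi_1(x),\phi_1(y)),\ \tau(\phi_2(x),\phi_2(y)),\ |\phi_3(x)-\phi_3(y)|\big\}.$$

Then $G_X(1)=G$, and the minimum distance is at least $2^{-g}$. To bound $\mu(X)$, we split a $d$-ball of radius $r$ into sets of diameter at most $r/2$.

- If $r\ge4$, then $d_0\le r/2$. Splitting each coordinate gives at most $4(18b)^2$ sets.
- If $1\le r<4$, the ball meets at most $3\cdot7\cdot(21b)^2<2^{14}b^2$ groups, each of diameter at most $1/2$.
- If $r<1$, the ball is a single node or consists of the words of one group with a given prefix. Fixing one more letter gives $b^2$ sets. ∎

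### B.4 Arrays of gadgets

An *array* has integer parameters $H,K,g\ge0$, $\rho\ge1$ and $1\le q\le b^K$. Let the root of $T$ have height $H+K$, and choose distinct junctions $o_1,\dots,o_q$ of height $H$. Let $W$ be the union of their paths to the root. Its hop diameter $w$ is less than $2^{H+K+3}$.

For $i,j\in[q]$ we define a tree $S_{ij}$ with root $(o_i,o_j,0)$. Take all triples $(x,y,0)$ such that $x$ is in the subtree of $o_i$, $y$ is in the subtree of $o_j$, and $x,y$ are equally far from the root of $T$. The parent of a triple is obtained by taking the parents of $x$ and $y$. Below each of the $b^{2H}$ resulting leaves $(x,y,0)$, attach the path $(x,y,1),\dots,(x,y,\rho)$. The leaves of $S_{ij}$ are at distance $\Delta=2^{H+2}-4+\rho$ from its root, and at least $2\rho$ from each other. *Gadget $(i,j)$* is the gadget of $S_{ij}$ with cliques of size $b^{2g}$.

Take $q$ *left wires* and $q$ *right wires*, all copies of $W$. Identify node $o_j$ of left wire $i$ with the root of $S_{ij}$. Identify node $o_i$ of right wire $j$ with the root of $S'_{ij}$.

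Once a candidate is hidden in each gadget, the array has $2q$ connected clusters. Left cluster $i$ consists of left wire $i$ and the left parts of the gadgets $(i,\cdot)$. Right cluster $j$ consists of right wire $j$ and the right parts of the gadgets $(\cdot,j)$. The seeds are the roots of the wires.

Lemma 10 applies, with the cliques $Q_p$ as the large groups. Send each node of $S_{ij}$, and its copy, to its own triple, and send $Q_p$ to $p$. Send node $y$ of left wire $i$ to $(o_i,y,0)$, and node $x$ of right wire $j$ to $(x,o_j,0)$. Each value is taken on at most three groups. By shifting the third coordinate, the lemma also applies to any disjoint union of copies of an array and isolated nodes. Neither the metric nor the seeds depend on the hidden candidates.

**Lemma 11.** *Let $2^{H+4}\le1/\gamma$, $K=H+3$, $\rho=2^{H+2}$ and $g=0$. Then the clusters of the array satisfy (P3) for every choice of hidden candidates.*

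*Proof.* The parameters give $\Delta\ge\rho$, $\gamma(2\Delta+2)<1$ and $\gamma w<\rho$. Let $C$ be left cluster $i$. The argument for a right cluster is the same with the sides exchanged. For all $x,y\in C$,

$$\gamma\,d_C(x,y)\le\gamma(w+2\Delta+2)<2\rho. \tag{4}$$

Call an ear of $C$ *local* if it lies in one gadget, and *global* otherwise. Local ears have excess at least 1 by Lemma 8.

A global ear climbs from a port of some gadget $(i,j)$ to right wire $j$. Being simple, it ends by descending from another right wire $j'$ to a port of gadget $(i,j')$. Each of these two stretches has length at least $\Delta+1$. Between them the ear visits a left wire, so it crosses two gadgets from root to root, using at least $2(2\Delta+2)$ edges.

The ear also uses at least $d_W(o_j,o_{j'})$ edges of left wires. To see this, map every left wire identically to $W$, and map right wire $a$ and all gadgets $(\cdot,a)$ to $o_a$. Only edges of left wires move the image. The ends of the ear are at distance at most $2(\Delta+1)+d_W(o_j,o_{j'})$ in $C$. So a global ear has excess at least $4\Delta+4\ge2\rho$.

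Now let $\pi$ be a simple path that joins $x,y\in C$ and leaves $C$. If $\pi$ contains a global ear, we are done by (4). Otherwise it contains a local ear, in a gadget $\Gamma$. If $x,y\in\Gamma$, then $\gamma\,d_C(x,y)\le\gamma(2\Delta+2)<1$, and we are done again.

So assume $x\notin\Gamma$. Since $\pi$ has no global ear, it can enter or leave $\Gamma$ only through the root $r$ of $\Gamma$ that lies in $C$. It therefore enters at $r$ and stays in $\Gamma$. From $r$ it takes at least $\Delta$ steps to reach the ear, and by Lemma 8 at least $2\rho+2$ steps to traverse it. Since $d_C(r,y)\le\Delta+1$, the excess of $\pi$ exceeds $2\rho$, and (4) completes the proof. ∎

### B.5 Proof of Theorem 3

Let $t=D-16$ and $b=\lfloor2^{(D-14)/2}\rfloor\ge2$. Then $b^2\ge2^t$, and the metrics of Lemma 10 have density dimension at most $D$. We prove one lower bound for each term of $k^2\log n+64^{-t}\Phi_t$. The largest of the three is at least a third of their sum.

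In each construction, any clusters left over are isolated nodes. We always have $2^{-g}>\beta$, so (P2) holds.

**The term $k^2\log n$.** Take one array with branching 2 in place of $b$, and with

$$H=g=0,\qquad q=\lfloor k/2\rfloor,\qquad K=\lceil\log_2q\rceil,\qquad \rho=4\lfloor n/4k^2\rfloor.$$

For $c$ large enough, $\rho\ge32k>4w$ and $\rho/4\ge n^{1/3}$. The number of points is at most $q^2(2\rho+1)+2q(qw+1)+1\le k^2\rho\le n$.

Each gadget is now a path with $2\rho+1$ interior nodes, and we split it differently. Give the first $a$ interior nodes to the left cluster and the rest to the right cluster, where $a\in[\rho,5\rho/4]$ is chosen separately in each gadget. Each side gets between $3\rho/4$ and $5\rho/4$ nodes. So every cluster has diameter at most $w+5\rho/2<11\rho/4$.

An ear leaves through one gadget, returns through another, and crosses two more in between. Its length is therefore at least $3\rho/2+4\rho=11\rho/2$, which is more than twice the diameter. Thus (P3) holds. There are at least $(\rho/4)^{q^2}$ such clusterings and each query returns one bit, so $\Omega(k^2\log n)$ queries are needed.

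The remaining constructions have at most $k^2$ gadgets. So the bound $\Omega(\nu N)$ of Lemma 9 is available also when $N=1$, by what we have just proved.

**The other terms, for $\gamma\le1/16$.** Let $H\geq 0$ be the largest integer with $2^{H+4}\le1/\gamma$, and let $\rho=2^{H+2}$. Then $2^H>1/(32\gamma)$ and $\gamma(2\Delta+2)<1$.

First, let $g\geq 0$ be the largest integer with $2^{-g}>\beta$, so that $2^g\ge1/(2\beta)$. Take $\lfloor k/2\rfloor$ arrays with $q=1$ and $K=0$. Each is a single gadget, so (P3) holds by Lemma 8. Each has $b^{2H+2g}\ge(64\beta\gamma)^{-t}$ candidates. Lemma 9 gives the bound $\Omega(64^{-t}k(\beta\gamma)^{-t})$.

Second, let $g=0$, $K=H+3$ and $q=\min\{\lfloor k/2\rfloor,b^K\}$. Take $\lfloor k/2q\rfloor$ arrays. By Lemma 11, (P3) holds. There are at least $kq/4$ gadgets, each with $b^{2H}\ge(32\gamma)^{-t}$ candidates, and $b^K\ge(4\gamma)^{-t/2}$. Lemma 9 gives the bound

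$$\Omega\big(64^{-t}\,k\,\gamma^{-t}\min\{k,\gamma^{-t/2}\}\big).$$

It remains to count points. In both cases a gadget has $N\le(\beta\gamma)^{-(D-14)}$ candidates and at most $N(2\Delta+3)\le2N/\gamma$ nodes. The wires have $O(k^2\gamma^{-2})$ nodes in total. So there are $O(k^2(\beta\gamma)^{-D})$ points, which is at most $n$ for $c$ large enough.

**The other terms, for $\gamma>1/16$.** Here the last term is at most $k^2$ and is already covered. For the middle term, choose $g$ from $\beta$ as above. Take $\lfloor k/2\rfloor$ disjoint cliques, each made of two seeds and one group of $b^{2g}\ge(64\beta\gamma)^{-t}$ candidates. These have $O(k\beta^{-D})$ points in total, and Lemma 10 applies with $\phi$ taking a different constant value on each clique.

Since $\gamma<1$, any split of a clique satisfies (P1) and (P3). Put one hidden candidate with the first seed and the other candidates with the second. Lemma 9 then gives $\Omega(64^{-t}k(\beta\gamma)^{-t})$. ∎
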